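# Spline Smoothing For Bivariate Data With Singular Designs: Limiting Covariances And Oracle Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two regression functions observed with correlated normal errors can be estimated jointly by cubic smoothing splines. We ask how the precision of these estimates depends on which design points are paired. The $N$ pairs are drawn independently from a law $\mu$ with continuous positive marginal densities, and nothing else is assumed about $\mu$. The correlation is known, and the bandwidth $h$ is nonrandom with $h\to0$, $Nh^2\to\infty$ and $h_{N+1}/h_N\to1$. We show that the rescaled posterior covariance matrix converges at almost every pair, for all parameter values, if and only if $\mu$ consists of a part carried by countably many smooth curves and a part with zero one-dimensional density. The limit is given explicitly in terms of a random walk. For nonzero correlation, the average posterior variance of one function is asymptotically as small as if the other were known if and only if two independent pairs fall within distance $\epsilon$ with probability $o(\epsilon)$. When the marginals are equal, simultaneous measurement is the least efficient pairing. We apply the results to self-modeling designs with known lags.

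Keywords: Correlation integral; Equivalent kernel; Penalized weighted least-squares; Posterior covariance; Rectifiable measure; Seemingly unrelated regression; Self-modeling.

## 1 Introduction

Responses are often measured in pairs whose errors are correlated, as when two hormones are assayed in one blood sample. The two members of a pair need not have the same design point. If each hormone follows its own phase in each subject, one sample evaluates the two underlying curves at two different arguments. The pairs of arguments then lie on a few lines, or on a few curves if time is warped, and they have no joint density.

Zellner (1962) showed that joint estimation of linear regressions gains nothing when the designs agree, and can gain much when they differ. Wang, Guo and Brown (2000) estimated two functions by penalized weighted least-squares, and proved that splines gain even when the designs agree. Their model permits any pairing. Their theorem concerns simultaneous measurements, and does not evaluate the gain in large samples.

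Large sample theory is available for particular kinds of design. Silverman (1984) found the equivalent kernel of a single spline. For clustered data whose covariates have joint densities, Wang (2003) and Lin, Wang, Welsh and Carroll (2004) showed that the variances of seemingly unrelated kernel estimates and splines are governed by the diagonal of the inverse error covariance. Chen and Jin (2005) allowed covariates within a cluster to coincide, using local polynomials. Welsh and Yee (2006) and Martins-Filho and Yao (2009) studied local polynomial estimates for vector responses and for general error covariances. Chen, Fan and Wang (2026) bounded the gain of multivariate kriging in terms of design geometry, for dependent signals and independent errors. We know of no characterization of the designs for which the joint spline has a limiting covariance, or for which it is fully efficient.

In this paper we give both characterizations, for independent pairs with continuous positive marginal densities and under mild conditions on the bandwidth. The first condition is rectifiability, apart from a component that is too spread out to matter. The second is a condition on the correlation integral of the design. Some design laws with uniform marginals have no asymptotic efficiency at all, and in the sense of Baire category this is the usual case.

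Our proof of necessity uses the density theorem of Moore (1950) and Preiss (1987). The limit is expressed through matrices indexed by orbits, a device familiar for functional differential equations (Antonevich and Lebedev 1994).

Section 2 describes the model. Section 3 states the main results, and section 4 applies them to designs with lags. Section 5 is a discussion. Proofs are in the Appendix.

## 2 Models and Estimation

### 2.1 Bivariate Models

Let

$$y_{ki}=f_k(t_{ki})+\epsilon_{ki},\qquad k=1,2;\ i=1,\cdots,N.$$

The error pairs are independent and normal, with mean zero and correlation $\rho\in(-1,1)$. We scale the responses so that both error variances are one. The design pairs $z_i=(t_{1i},t_{2i})$ are independent of the errors and of each other, and have law $\mu$ on $[0,1]^2$.

Let $W_2$ be the Sobolev space of order two on $[0,1]$, and let $W$ be the inverse covariance matrix of the $2N$ errors. The joint estimates of Wang et al. (2000) minimize

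$$(\boldsymbol y-\boldsymbol f)^TW(\boldsymbol y-\boldsymbol f)+\lambda_1\int_0^1(f_1'')^2+\lambda_2\int_0^1(f_2'')^2 \tag{1}$$

over $\mathcal H=W_2\times W_2$. We assume the following throughout.

**(A1)** The marginals of $\mu$ have continuous, strictly positive densities $p_1,p_2$ on $[0,1]$.

**(A2)** $\lambda_k=Nh^4\beta_k/(1-\rho^2)$ for fixed $\beta_k>0$, where $h=h_N\in(0,1]$ satisfies $h\to0$, $Nh^2\to\infty$ and $h_{N+1}/h_N\to1$.

The usual choices $h=N^{-1/4}$, $N^{-1/5}$ and $N^{-1/9}$ satisfy (A2).

We call $u=(k,t)\in\{1,2\}\times[0,1]$ a *site*. We write $u+x=(k,t+x)$, $p(u)=p_k(t)$, $\beta_u=\beta_k$, and $g(u)=g_k(t)$ for $g\in\mathcal H$.

### 2.2 Posterior Covariances

The minimizer $\hat f$ of (1) is the posterior mean of $F=(F_1,F_2)$ under independent priors, where $F_k$ is a diffuse linear function plus $\lambda_k^{-1/2}$ times an integrated Wiener process. The posterior covariance is the reproducing kernel of the quadratic part of (1) (Wahba 1990, Wang et al. 2000).

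To describe it, define the quadratic form

$$Q_h(g)=\int\{g_1(s)^2-2\rho g_1(s)g_2(t)+g_2(t)^2\}\,d\mu(s,t)+h^4\sum_{k=1}^2\beta_k\int_0^1(g_k'')^2 .$$

We use the same symbol for its bilinear form. Define $G_h(\cdot,v)\in\mathcal H$ by

$$Q_h(G_h(\cdot,v),g)=h\,g(v)\qquad\text{for all } g\in\mathcal H. \tag{2}$$

A superscript $0$ means that $\rho$ is set to zero with the $\beta_k$ unchanged. Let $\hat G_N$ be defined like $G_h$, with the empirical law of the $z_i$ in place of $\mu$. Then

$$Nh\,\mathrm{Cov}(F(u),F(v)\mid\boldsymbol y)=(1-\rho^2)\,\hat G_N(u,v).$$

**Lemma 1** *$G_h(u,v)$ is bounded uniformly in $u$, $v$ and $h$. Furthermore, $\sup_{u,v}|\hat G_N(u,v)-G_h(u,v)|=O_p\{(Nh^2)^{-1/2}\}$.*

The posterior variance also has a meaning for fixed functions. Put $g=\mathrm{Cov}(F(\cdot),F(v)\mid\boldsymbol y)$. Given the design, $\hat f(v)$ has bias $-\sum\lambda_k\int g_k''f_k''$ and variance $g(v)-\sum\lambda_k\int(g_k'')^2$. Hence the posterior variance $g(v)$ is the largest mean-square error of $\hat f(v)$ over the set $\sum\lambda_k\int(f_k'')^2\le1$.

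## 3 Properties of the Joint Estimates

### 3.1 The Limiting Covariance

Let $D(z,\epsilon)$ be the open disc with center $z$ and radius $\epsilon$. An *arc* is the graph of a continuously differentiable function $\phi$, from an open subinterval of $(0,1)$ into $(0,1)$, whose derivative never vanishes. We call $\mu$ *regular* if there is a countable union $\mathcal A$ of arcs, possibly empty, such that

$$\mu(D(z,\epsilon))=o(\epsilon)\quad\text{as }\epsilon\to0,\qquad\text{for $\mu$-almost every } z\notin\mathcal A. \tag{3}$$

A law with a joint density is regular with $\mathcal A$ empty. Simultaneous measurement, $t_1=t_2$, is regular with one arc.

A regular law defines a random walk on the sites. Let $\mathcal A_l$ be the graph of $\phi_l$ with the earlier arcs removed. Let $w_l$ be the density of the first marginal of $\mu$ restricted to $\mathcal A_l$, chosen to vanish unless $(s,\phi_l(s))\in\mathcal A_l$. Whenever $w_l(s)>0$, join $u=(1,s)$ and $u'=(2,\phi_l(s))$ by an edge and put

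$$P(u,u')=\frac{w_l(s)}{p(u)},\qquad P(u',u)=\frac{w_l(s)}{|\phi_l'(s)|\,p(u')}. \tag{4}$$

All other elements of $P$ are zero. The walk moves from a site to a randomly drawn partner, and it stops if the pair falls outside $\mathcal A$.

Let $\mathcal O_v$ be the countable set of sites connected to $v$, including $v$. For $u\in\mathcal O_v$, compose the maps $\phi_l^{\pm1}$ along a path from $v$ to $u$, and let $\ell_u$ be the derivative of the composition at $v$. We show in the Appendix that, for almost every $v$, $\ell_u$ does not depend on the path. Let $E_\omega$ be the diagonal matrix on $\mathcal O_v$ with elements

$$E_\omega(u,u)=(1+d_u\omega^4)^{-1},\qquad d_u=\frac{\beta_u}{p(u)\ell_u^4}.$$

Define

$$G(u,v)=\frac1{2\pi p(v)}\int_{-\infty}^\infty\sum_{j=0}^\infty\rho^j\,[(E_\omega P)^jE_\omega](u,v)\,d\omega \tag{5}$$

for $u\in\mathcal O_v$, and $G(u,v)=0$ otherwise. The $j$th term is at most $|\rho|^jE_\omega(v,v)$ in absolute value, so (5) converges.

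**Theorem 1** *Under (A1) and (A2) the following are equivalent.*

*(i) $\mu$ is regular.*

*(ii) For every $\rho,\beta_1,\beta_2$ and $\mu$-almost every $(s,t)$, $Nh$ times the posterior covariance matrix of $(F_1(s),F_2(t))$ converges in probability to a nonrandom limit.*

*(iii) Statement (ii) holds for the off-diagonal element of this matrix.*

*When they hold, for all sites $u,v$ outside a set of Lebesgue measure zero,*

$$Nh\,\mathrm{Cov}(F(u),F(v)\mid\boldsymbol y)\to(1-\rho^2)G(u,v)\quad\text{in probability}. \tag{6}$$

Regularity is a real restriction. Let $t_1$ be uniform, and obtain $t_2$ by interchanging the digits 1 and 2 in the base four expansion of $t_1$. Both marginals are uniform. Almost every pair lies, for each $n$, in a square of side $4^{-n}$ and mass $4^{-n}$. Regularity would therefore force the digit map to agree with a continuously differentiable $\phi$ on a set of positive measure. Arbitrarily near a density point, this set contains three points that differ in only one digit, which takes the values 0, 1 and 2. The two successive difference quotients are $2$ and $-1$, contradicting the continuity of $\phi'$. Thus (ii) fails for this design.

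### 3.2 Efficiency

We compare the joint and the function-by-function estimates of $f_1$ through the variance ratio

$$\hat e_N=\frac{\int\mathrm{Var}(F_1(s)\mid\boldsymbol y)\,p_1(s)ds}{\int\mathrm{Var}(F_1(s)\mid\boldsymbol y_1)\,p_1(s)ds},$$

where $\boldsymbol y_1$ contains the first response only. Let

$$V_h=\int G_h((1,s),(1,s))\,p_1(s)ds,\qquad e_-=(1-\rho^2)^{3/4},\qquad e_h=e_-V_h/V_h^0 .$$

By Lemma 2(a) in the Appendix, $G_h^0(v,v)\to 8^{-1/2}p(v)^{-3/4}\beta_v^{-1/4}$ at interior sites. Also, $Nh\,\mathrm{Var}(F_1(s)\mid\boldsymbol y_1)$ is the diagonal of $\hat G_N^0$ with $\beta_1$ replaced by $\beta_1/(1-\rho^2)$. Lemma 1 and bounded convergence then give $\hat e_N-e_h\to0$ in probability, whether or not $\mu$ is regular.

An oracle who knows $f_2$ can smooth $y_{1i}-\rho\{y_{2i}-f_2(t_{2i})\}$. This replaces $V_h$ by $V_h^0$, so $e_-$ is the oracle's ratio.

Divide $[0,1]$ into $m=\lceil1/h\rceil$ equal intervals $I_1,\cdots,I_m$, and put

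$$\mu_{ab}=\mu(I_a\times I_b),\qquad\gamma_m=m\sum_{a,b}\mu_{ab}^2 .$$

For uniform marginals, $\gamma_m$ is the probability that two independent pairs share an interval in the second coordinate, given that they share one in the first.

**Theorem 2** *Under (A1), for every $h\in(0,1]$,*

$$c\,\rho^2\gamma_m\ \le\ \frac{e_h}{e_-}-1\ \le\ C\,\frac{\rho^2}{1-\rho^2}\,\gamma_m, \tag{7}$$

*where $c,C>0$ depend only on $\beta_1,\beta_2$ and the extreme values of $p_1,p_2$. If also (A2) holds and $\rho\ne0$, then $\hat e_N\to e_-$ in probability if and only if*

$$\Pr(|z_1-z_2|<\epsilon)=o(\epsilon)\qquad\text{as }\epsilon\to0. \tag{8}$$

The left side of (8) is the correlation integral of Grassberger and Procaccia (1983). Condition (8) fails if $\mu$ charges an arc, since a compact piece of an arc meets only $O(m)$ squares.

On the other hand, (8) can hold even when $t_2$ is a function of $t_1$. Let $t_1$ be uniform, and let the binary digits of $t_2$ be those of $t_1$ in even positions. A dyadic square of side $2^{-2n}$ has mass at most $2^{-3n}$, so the oracle's ratio is attained.

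For simultaneous measurement, $\mathcal O_v$ has two sites and the walk alternates between them. With $\eta=\lambda_2/\lambda_1$, (5) shows that $e_h$ tends to

$$e_+=e_-\sum_{j=0}^\infty c_j\rho^{2j},\qquad c_j=\frac{\sqrt2}{\pi}\int_{-\infty}^\infty\frac{d\omega}{(1+\omega^4)^{j+1}(1+\eta\omega^4)^j}. \tag{9}$$

When $\eta=1$, summing the geometric series gives $e_+=\{(1+\rho)^{3/4}+(1-\rho)^{3/4}\}/2$. For a single smooth warp $t_2=\phi(t_1)$, the limiting variance ratio at $s$ is (9) with $\eta$ replaced by $\eta/|\phi'(s)|^3$.

**Theorem 3** *Assume (A1) and (A2), and fix $\rho,\beta_1,\beta_2$.*

*(a) Among laws whose two marginals equal a given density, $e_h$ is largest for $t_1=t_2$, for every $h$. For these laws, all limit points of $e_{h_N}$ lie in $[e_-,e_+]$.*

*(b) Give the laws with uniform marginals the weak topology. Those for which $\liminf e_{h_N}=e_-$ and $\limsup e_{h_N}=e_+$ contain a dense $G_\delta$ set.*

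Thus the case treated in Theorem 1 of Wang et al. (2000) is the one in which joint estimation gains least. For $\eta=1$ and small $\rho$, we have $1-e_+\approx3\rho^2/32$ and $1-e_-\approx3\rho^2/4$. Changing the pairing alone can multiply the gain by eight.

## 4 Designs With Lags Between Hormones

In the self-modeling model of Wang et al. (2000), a sample taken from subject $i$ at time $t$ measures two periodic curves at $t-\tau_{i1}$ and $t-\tau_{i2}$. Consider the version with known means and phases, unit amplitudes and uniform sampling times. Then $t_1$ is uniform and $t_2=t_1+\delta$ modulo one, where the lag $\delta$ is independent of $t_1$ and has some law $L$. The proofs of Lemmas 1 and 2 apply unchanged to periodic splines, so (6) holds for either kind of spline.

The atoms of $L$ give arcs of slope one. If the lag $\delta$ of $z$ is not an atom, then $\mu(D(z,\epsilon))\le2\epsilon L(\delta-2\epsilon,\delta+2\epsilon)=o(\epsilon)$. Hence $\mu$ is regular, and (5) shows that $e_h$ tends to

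$$e=e_-\sum_{j=0}^\infty c_ja_j\rho^{2j},\qquad a_j=\Pr(\delta_1+\cdots+\delta_j=\delta_1'+\cdots+\delta_j'\bmod1), \tag{10}$$

where the lags are independent draws from $L$.

A lag common to all subjects gives $e=e_+$. A law without atoms gives $e=e_-$, however concentrated it is. For $M$ equally likely lags equally spaced around the cycle, $a_j=1/M$ for $j\ge1$, so $e=e_-+(e_+-e_-)/M$.

| Lags | $\rho=0.3864$ | $\rho=0.5$ | $\rho=0.75$ | $\rho=0.9$ |
|---|---|---|---|---|
| one common lag | 0.985 | 0.975 | 0.938 | 0.898 |
| 2 equally spaced | 0.936 | 0.890 | 0.738 | 0.593 |
| 8 equally spaced | 0.898 | 0.827 | 0.588 | 0.364 |
| no atoms | 0.886 | 0.806 | 0.538 | 0.288 |

Table 1: Limiting variance ratios for $\lambda_1=\lambda_2$. The first correlation is the estimate of Wang et al. (2000) for ACTH and cortisol.

For strong correlation the ratio depends on the arithmetic of the lags.

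**Corollary 1** *Let $L$ have finite support. Let $H$ be the subgroup of the circle generated by the differences of its support points, and let $d$ be the rank of its free part. Fix $\eta$ and let $|\rho|\to1$ in (10). Then*

$$e\to\frac{(1+\eta)^{-1/4}}{|H|}\ \ (d=0),\qquad e\asymp(1-\rho^2)^{1/2}\ \ (d=1),\qquad e\asymp(1-\rho^2)^{3/4}\ \ (d\ge2).$$

## 5 Discussion

The second response helps to estimate $f_1$ because its residuals reveal part of the errors in the first. If the partners of nearby points are also nearby, the fit to $f_2$ absorbs the part of the error that would have been useful. Theorem 2 shows that the frequency of such coincidences determines the loss up to constants. Theorem 1 shows when their effect stabilizes as the bandwidth shrinks. In (10) and Corollary 1 the limit $N\to\infty$ is taken first, so at a given bandwidth (7) is the safer guide.

We have treated the parameters as known, and have not studied their selection by GML or GCV. The necessity in Theorem 1 uses the cross covariance and a range of parameter values. We do not know whether convergence for a single choice of parameters, or convergence of the variances alone, implies regularity.

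## 6 Appendix

Constants $c,C>0$ may change from line to line. They do not depend on $h$, and in the proof of Theorem 2 they do not depend on $\rho$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

### Proof of Lemma 1

We have $Q_h\ge(1-|\rho|)Q_h^0$. Each $I_a$ has length between $h/2$ and $h$. Rescaling the Sobolev inequality to these intervals and summing gives

$$\sum_{k}\sum_{a}\sup_{I_a}\{g_k^2+h^2(g_k')^2\}\le Ch^{-1}Q_h^0(g). \tag{11}$$

For $g=G_h(\cdot,v)$, (2) and (11) give $Q_h(g)=hg(v)\le C\{hQ_h(g)\}^{1/2}$. Therefore

$$Q_h^0(G_h(\cdot,v))\le Ch,\qquad\sum_k\sum_a\sup_{t\in I_a}G_h((k,t),v)^2\le C. \tag{12}$$

This proves the first statement.

Let $b_1,b_2,\cdots$ be a $Q_h$-orthonormal basis of $\mathcal H$, and put $\boldsymbol b(u)=(b_j(u))_j$. Then $G_h(u,v)=h\,\boldsymbol b(u)^T\boldsymbol b(v)$, so $|\boldsymbol b(u)|^2\le C/h$.

In this basis the empirical form has matrix $I+\Xi$, where $\Xi$ is an average of $N$ independent centered matrices. Before centering, the matrix contributed by $(s,t)$ has Hilbert–Schmidt norm at most $2|\boldsymbol b(1,s)|^2+2|\boldsymbol b(2,t)|^2\le C/h$. Hence $\mathrm E\|\Xi\|_{HS}^2\le C/(Nh^2)$. The second statement follows from $\hat G_N(u,v)=h\,\boldsymbol b(u)^T(I+\Xi)^{-1}\boldsymbol b(v)$.

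### Proof of Theorem 1

Let $\kappa$ be Silverman's kernel, whose Fourier transform is $(1+\omega^4)^{-1}$. For a site $v$ put

$$\alpha_v=\{p(v)/\beta_v\}^{1/4},\qquad\kappa_v(x)=\alpha_v\kappa(\alpha_vx)/p(v),\qquad k_h^v(x)=G_h^0(v+hx,v),$$

with $k_h^v$ extended by zero to the line. Note that $\kappa(0)=8^{-1/2}$.

**Lemma 2** *Assume (A1) and let $h\to0$.*

*(a) For every interior site $v$, $k_h^v\to\kappa_v$ locally uniformly and in $L^2(\mathbb R)$.*

*(b) If $\mu$ is regular, then $G_h(u,v)\to G(u,v)$ for all $u,v$ outside a Lebesgue null set.*

[Proof] We prove (b) in four steps, and then (a).

*Step 1: the null set.* Let $\mu_0$ be the restriction of $\mu$ to the complement of $\mathcal A$. Put

$$\theta_n(z)=\sup_{0<\epsilon<1/n}\mu(D(z,\epsilon))/\epsilon .$$

These functions are bounded by (A1), and they decrease to zero $\mu_0$-almost everywhere by (3). Let $q_n$ be the density of the first marginal of $\theta_n\,d\mu_0$. The $q_n$ decrease almost everywhere and their integrals tend to zero. So $q_n\to0$ almost everywhere.

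Call an interior site $(1,s)$ *admissible* if the following hold.

1. $s$ is a Lebesgue point of every $w_l$, every $q_n$ and every $w_{>n}=\sum_{l>n}w_l$.
2. $q_n(s)\to0$ and $\sum_lw_l(s)\le p_1(s)$.
3. Every finite composition of the maps $\phi_l^{\pm1}$ that fixes $s$ has derivative one there.

Fixed points at which the derivative is not one are isolated, so the third requirement excludes only countably many points. Define admissibility of $(2,t)$ symmetrically, with $\phi_l^{-1}$ in place of $\phi_l$ and $(w_l/|\phi_l'|)\circ\phi_l^{-1}$ in place of $w_l$. Almost every site is admissible.

Call $v$ *good* if every site of $\mathcal O_v$ is admissible. There are countably many compositions and each preserves null sets, so almost every site is good.

On a good component the row sums of $P$ are at most one. The third requirement shows that $\ell_u$ does not depend on the path. By (4), the weights $r_u=p(u)|\ell_u|$ satisfy $r_uP(u,u')=r_{u'}P(u',u)$. Hence

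$$\sum_ur_u|(Px)_u|^2\le\sum_{u,u'}r_uP(u,u')|x_{u'}|^2\le\sum_{u'}r_{u'}|x_{u'}|^2, \tag{13}$$

so $P$ is a contraction on $\ell^2(r)$.

*Step 2: rescaling.* Fix a good site $v$. Let $\mathcal O$ be the union of $\mathcal O_v$ and the component of any other given good site. If the two components differ, define $\ell_u$ on the second from an arbitrary base site.

Put $g_h=G_h(\cdot,v)$ and $g_h^u(x)=g_h(u+hx)$. For a finite set of sites in $\mathcal O$ and fixed $R$, the intervals $u+[-Rh,Rh]$ are disjoint when $h$ is small. By (12), the sum over this set satisfies

$$\sum_u\int_{-R}^R\left[p(u+hx)(g_h^u)^2+\beta_u\{(g_h^u)''\}^2\right]dx\le C.$$

Every sequence $h\to0$ therefore has a subsequence along which, for all $u\in\mathcal O$ and all $R$, $g_h^u\to g^u$ weakly in $H^2(-R,R)$. The convergence is then locally uniform. The limits are uniformly bounded, belong to $H^2(\mathbb R)$, and satisfy

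$$\sum_{u\in\mathcal O}p(u)\|g^u\|_2^2<\infty. \tag{14}$$

*Step 3: the limiting equations.* Let $u=(1,s)\in\mathcal O$; the other case is symmetric. Let $\psi$ be smooth with support in $(-R,R)$. In (2), take the test function that equals $\psi(x)$ at $u+hx$ and vanishes elsewhere. For small $h$,

$$\int\{p(u+hx)g_h^u\psi+\beta_u(g_h^u)''\psi''\}dx-\frac\rho h\int\psi\Big(\frac{s'-s}h\Big)g_h(2,t')\,d\mu(s',t')=1_{\{u=v\}}\psi(0). \tag{15}$$

The first integral converges by Step 2. We split the second integral, including its factor $1/h$, into three parts.

The set $\mathcal A_l$ contributes

$$\int\psi(x)\,g_h(2,\phi_l(s+hx))\,w_l(s+hx)\,dx .$$

Since $s$ is a Lebesgue point and $g_h$ is bounded, this tends to zero if $w_l(s)=0$. Otherwise it tends to $w_l(s)\int\psi(x)g^{u'}(\phi_l'(s)x)dx$, where $u'=(2,\phi_l(s))$.

The sets $\mathcal A_l$ with $l>n$ together contribute at most $C_\psi w_{>n}(s)$ in the limit. This tends to zero as $n\to\infty$.

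For $\mu_0$, let $Z=\{(s',t'):|s'-s|<Rh\}$ and $Z_a=Z\cap\{t'\in I_a\}$. By (12) and the Cauchy–Schwarz inequality, its contribution is at most

$$C_\psi h^{-1}\Big\{\sum_a\mu_0(Z_a)^2\Big\}^{1/2}.$$

Each $Z_a$ lies in the disc of radius $(2R+1)h$ about any of its points. So for fixed $n$ and small $h$,

$$\sum_a\mu_0(Z_a)^2\le(2R+1)h\int_Z\theta_n\,d\mu_0=2R(2R+1)h^2\{q_n(s)+o(1)\}.$$

Since $q_n(s)\to0$, the contribution of $\mu_0$ tends to zero.

We may now pass to the limit in (15). Put $\xi_u(x)=g^u(\ell_ux)$, and note that $\ell_{u'}=\phi_l'(s)\ell_u$ and $\ell_v=1$. In the sense of distributions,

$$\xi_u+d_u\xi_u''''-\rho\sum_{u'}P(u,u')\xi_{u'}=1_{\{u=v\}}\delta_0/p(v),\qquad u\in\mathcal O, \tag{16}$$

where $\delta_0$ is the unit mass at zero.

*Step 4: solution.* By (14), $\sum r_u\|\xi_u\|_2^2<\infty$. Applying (13) to the sequence $\|\xi_u\|_2$ shows that the sums in (16) converge absolutely in $L^2$. For almost every $\omega$, the vector $\hat\xi(\omega)$ of Fourier transforms belongs to $\ell^2(r)$ and satisfies

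$$\hat\xi=\rho E_\omega P\hat\xi+E_\omega1_v/p(v),$$

where $1_v$ is the indicator of $v$. Since $\|\rho E_\omega P\|<1$, the Neumann series is the unique solution. Fourier inversion gives $g^u(0)=\xi_u(0)=G(u,v)$. This value does not depend on the subsequence, which proves (b).

For (a), set $\rho=0$ and $\mathcal O=\{v\}$. The second term of (15) is absent, so Steps 2 to 4 apply to every $\mu$ and every interior $v$. They give $k_h^v\to\kappa_v$ locally uniformly and weakly in each $H^2(-R,R)$. Moreover,

$$h^{-1}Q_h^0(G_h^0(\cdot,v))=k_h^v(0)\to\kappa_v(0)=\int\{p(v)\kappa_v^2+\beta_v(\kappa_v'')^2\}.$$

By weak lower semicontinuity on $(-R,R)$, it follows that $\limsup_h\int_{|x|>R}(k_h^v)^2$ tends to zero as $R\to\infty$. This gives convergence in $L^2(\mathbb R)$ and completes the proof of Lemma 2.

The marginals of $\mu$ are absolutely continuous, so Lemmas 1 and 2(b) show that (i) implies (6) and (ii). Clearly (ii) implies (iii).

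Now assume (iii). By Lemma 1, $\mu$-almost every $z=(s,t)$ is interior and has the following property: with $u=(1,s)$ and $v=(2,t)$, the sequence $G_{h_N}(u,v)$ converges for all rational $\rho,\beta_1,\beta_2$. Fix such a $z$. We show that $\mu(D(z,\epsilon))/\epsilon$ has a limit.

Write $Q_h(g,g^*)=Q_h^0((I-\rho\mathcal B)g,g^*)$. The operator $\mathcal B$ is a self-adjoint contraction for $Q_h^0$ and does not depend on $\rho$. Then

$$G_h(u,v)=\sum_{j\ge0}\rho^j\,h^{-1}Q_h^0\big(\mathcal B^jG_h^0(\cdot,v),G_h^0(\cdot,u)\big).$$

The coefficients are uniformly bounded by (12). Any two coefficientwise subsequential limits define power series that agree at all rational $\rho\in(-1,1)$. Hence every coefficient converges.

Define $\nu_N(U)=\mu(z+h_NU)/h_N$ and

$$\Lambda_N(\varphi_1,\varphi_2)=\int\varphi_1(x)\varphi_2(y)\,d\nu_N(x,y).$$

The marginals of $\nu_N$ have uniformly bounded densities, so

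$$|\Lambda_N(\varphi_1,\varphi_2)|\le C\|\varphi_1\|_2\|\varphi_2\|_2. \tag{17}$$

The coefficient of $\rho$ in the series is $\Lambda_N(k_h^u,k_h^v)$. By Lemma 2(a) and (17), $\Lambda_N(\kappa(\alpha_1\cdot),\kappa(\alpha_2\cdot))$ converges for $\alpha_1$ and $\alpha_2$ in dense subsets of $(0,\infty)$. By (17) again, it converges for all $\alpha_1,\alpha_2>0$.

The dilates of $\kappa$ span a dense subspace of the even functions in $L^2$. Indeed, if an even $\varphi$ is orthogonal to all of them, then

$$\int_0^\infty\frac{\hat\varphi(\omega)}{\alpha^4+\omega^4}\,d\omega=0\qquad\text{for all }\alpha>0 .$$

After the substitution $x=\omega^4$ this is an absolutely convergent Stieltjes transform, and uniqueness of that transform gives $\hat\varphi=0$. Thus, by (17), $\Lambda_N(\varphi_1,\varphi_2)$ converges for all even $\varphi_1,\varphi_2\in L^2$.

Fix $\sigma>0$. Let $U$ be the union of those disjoint sets

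$$\{(x,y):i\sigma\le|x|<(i+1)\sigma,\ j\sigma\le|y|<(j+1)\sigma\},\qquad i,j=0,1,\cdots,$$

that meet the unit disc. Then $D(0,1)\subset U\subset D(0,1+2\sigma)$, and $\nu_N(U)$ converges.

For small $\epsilon$, take the largest $N$ with $h_N\ge\epsilon$. By (A2), both $h_N/\epsilon$ and $h_{N+1}/\epsilon$ tend to one. Since $D(z,\epsilon)\subset z+h_NU$ and $z+h_{N+1}U\subset D(z,(1+2\sigma)\epsilon)$,

$$\limsup_{\epsilon\to0}\frac{\mu(D(z,\epsilon))}\epsilon\le\lim_N\nu_N(U)\le(1+2\sigma)\liminf_{\epsilon\to0}\frac{\mu(D(z,\epsilon))}\epsilon .$$

Letting $\sigma\to0$ shows that the limit exists. It is finite by (A1).

We now use the following theorem (Preiss 1987; see Mattila 1995, Theorems 17.8 and 15.21).

*If $\nu$ is a finite Borel measure on the plane, and $\nu(D(z,\epsilon))/\epsilon$ has a positive finite limit for $\nu$-almost every $z$, then $\nu$ is concentrated on countably many continuously differentiable curves.*

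Let $\nu$ be the restriction of $\mu$ to the set where $\lim\mu(D(z,\epsilon))/\epsilon>0$. By the density theorem for Radon measures (Mattila 1995, Corollary 2.14), $\nu$ has the same limit as $\mu$ at $\nu$-almost every point. So the theorem applies to $\nu$.

By Sard's theorem, the points of a continuously differentiable curve with a vertical tangent have first coordinates in a Lebesgue null set. Those with a horizontal tangent have second coordinates in a null set. By (A1) these points have no $\mu$-mass, and neither has the boundary of the square. What remains of the curves inside the square is a countable union of arcs. Condition (3) holds off this union, so $\mu$ is regular.

### Proof of Theorem 2

Let $\mathcal H_k$ be $W_2$ with squared norm $\int g^2p_k+h^4\beta_k\int(g'')^2$. Let $\iota_k:\mathcal H_k\to L^2(p_k)$ be the inclusion. It is a contraction, and it is Hilbert–Schmidt by Lemma 1.

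Let $T:L^2(p_2)\to L^2(p_1)$ be the contraction defined by $\langle g_1,Tg_2\rangle=\int g_1(s)g_2(t)d\mu$. Put $B=\iota_1^*T\iota_2$. The operator $\mathcal B$ has zero diagonal blocks and off-diagonal blocks $B$ and $B^*$. Block inversion gives

$$V_h=h\,\mathrm{Tr}\{\iota_1(I-\rho^2BB^*)^{-1}\iota_1^*\}. \tag{18}$$

Since $0\le BB^*\le I$,

$$\rho^2h\|\iota_1B\|_{HS}^2\le V_h-V_h^0\le\frac{\rho^2}{1-\rho^2}\,h\|B\|_{HS}^2. \tag{19}$$

*Upper bound.* Let $\Pi_{kl}$ be the orthogonal projection in $L^2(p_k)$ onto the functions that are constant on each of $2^lm$ equal intervals. Put $\Pi_{k,-1}=0$ and $\Delta_{kl}=(\Pi_{kl}-\Pi_{k,l-1})\iota_k$.

By (11), $h^2\int(g')^2\le C\|g\|_{\mathcal H_k}^2$. Poincaré's inequality then gives $\|(I-\Pi_{kl})\iota_k\|\le C2^{-l}$. Therefore $\|\Delta_{kl}\|\le C2^{-l}$ and

$$B=\sum_{l,l'\ge0}\Delta_{1l}^*\,\Pi_{1l}T\Pi_{2l'}\,\Delta_{2l'}.$$

Refining a partition cannot increase the sum of the squared masses. Summing over the intervals $I,I'$ of levels $l,l'$, we get

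$$\|\Pi_{1l}T\Pi_{2l'}\|_{HS}^2=\sum_{I,I'}\frac{\mu(I\times I')^2}{\int_Ip_1\int_{I'}p_2}\le C2^{l+l'}m\gamma_m .$$

Hence $\|B\|_{HS}\le C(m\gamma_m)^{1/2}\sum_{l,l'}2^{-(l+l')/2}$. Since $hm\le2$, this gives $h\|B\|_{HS}^2\le C\gamma_m$.

*Lower bound.* Choose a smooth $\psi\ge0$ that equals one on $[-1/4,5/4]$ and vanishes outside $[-1/2,3/2]$. Put $\psi_a(s)=m^{1/2}\psi(ms-a+1)$. This function equals $m^{1/2}$ on $I_a$ and is constant near 0 and near 1.

Define $\Psi:\mathbb R^m\to\mathcal H_2$ and $\Phi:\mathbb R^m\to L^2(p_1)$ by

$$\Psi x=\sum_ax_a\psi_a,\qquad\Phi x=\sum_ax_a(\psi_a+h^4\beta_1\psi_a''''/p_1).$$

The supports have bounded overlap and $hm\le2$, so both maps have norm at most $C$. Integration by parts, which produces no boundary terms, gives $\iota_1^*\Phi x=\sum x_a\psi_a$. The $(a,b)$th element of $\Phi^*\iota_1B\Psi$ is therefore

$$\int\psi_a(s)\psi_b(t)\,d\mu\ge m\mu_{ab}.$$

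It follows that $h\|\iota_1B\|_{HS}^2\ge c\,hm\gamma_m\ge c\gamma_m$.

For $s\in I_a$ we also have $G_h^0((1,s),(1,s))\ge h\psi_a(s)^2/\|\psi_a\|_{\mathcal H_1}^2\ge c$. Thus $c\le V_h^0\le C$, and (19) proves (7).

Finally, each square $I_a\times I_b$ has at most eight neighbors, so

$$\tfrac19\Pr(|z_1-z_2|<1/m)\le\gamma_m/m\le\Pr(|z_1-z_2|<2/m).$$

By (A2) and monotonicity in $\epsilon$, $\gamma_m\to0$ along $m=\lceil1/h_N\rceil$ if and only if (8) holds.

### Proof of Theorem 3

(a) Put $S_k=\iota_k\iota_k^*$. By (18),

$$V_h=h\sum_{j\ge0}\rho^{2j}\,\mathrm{Tr}\{(S_1TS_2T^*)^jS_1\}.$$

Let $s_i(\cdot)$ denote singular values in decreasing order. For compact operators, Horn's inequality gives $\sum_is_i(A_1\cdots A_n)\le\sum_i\prod_ls_i(A_l)$ (Gohberg and Krein 1969, Chapter II). Since $s_i(TS_2T^*)\le s_i(S_2)$, the $j$th trace is at most

$$\sum_is_i(S_1)^{j+1}s_i(S_2)^j .$$

When $p_1=p_2$, the operators $S_1$ and $S_2$ have common eigenfunctions. Their eigenvalues are $(1+h^4\beta_k\chi_i)^{-1}$, where $\chi_1\le\chi_2\le\cdots$ are the eigenvalues of the form $\int(g'')^2$ in $L^2(p_1)$. The bound is therefore attained by $T=I$, which is the case $t_1=t_2$. As $V_h^0$ depends only on $p_1$, (a) follows from (7) and (9).

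(b) The laws with uniform marginals form a compact metrizable space. For fixed $h$, the unit ball of $\mathcal H_k$ is relatively compact in $C[0,1]$. So $B$ depends continuously on $\mu$ in operator norm, and $e_h$ is continuous in $\mu$ by (18).

Given $\mu$ and a square grid, we construct two laws with uniform marginals that give each square the same mass as $\mu$.

The first is uniform within each square. It has a bounded density, so $e_h\to e_-$ by Theorem 2.

The second is a shuffle in the sense of Mikusiński, Sherwood and Taylor (1992). Cut each grid interval on either axis into pieces whose lengths are the masses in its row or column. Match the two pieces belonging to each square by a translation. The resulting law is regular. Almost every component has two sites, with $\ell_u=1$ and transition probabilities one. Hence $e_h\to e_+$ by Lemma 2 and bounded convergence.

Both laws tend weakly to $\mu$ as the grid is refined. For each $n$ and each sign, the set

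$$\{\mu:|e_{h_N}-e_\pm|<1/n\ \text{ for some }N\ge n\}$$

is therefore open and dense. Baire's theorem and (a) complete the proof.

### Proof of Corollary 1

Translate $L$ so that its support contains zero, which does not change $a_j$. Then $a_j=\int|\hat L|^{2j}$, where the integral is with respect to Haar probability on the dual group of $H$. This dual is the product of a $d$-dimensional torus and a finite group.

The support generates $H$, so $|\hat L|=1$ only at the trivial character. If $d\ge1$, then near that character $1-|\hat L|^2$ is of the order of the squared distance to it. Thus $a_j\to1/|H|$ if $d=0$, and $a_j\asymp j^{-d/2}$ otherwise.

Substituting $\omega=j^{-1/4}x$ in (9) and using dominated convergence gives

$$c_j\sim\{(1+\eta)j\}^{-1/4}/\Gamma(3/4).$$

For $\alpha>0$ we have $\sum_{j\ge1}j^{\alpha-1}x^j\sim\Gamma(\alpha)(1-x)^{-\alpha}$ as $x\uparrow1$. Apply this to (10) with $\alpha=3/4$ when $d=0$, and with $\alpha=1/4$ when $d=1$. When $d\ge2$, the series $\sum c_ja_j$ converges, so $e\asymp e_-$.
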